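# Rare action failures set a sharp limit on the value of deep imagination in large decision trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan is useful only while events follow it. Moreno-Bote and Mastrogiuseppe studied how to allocate $C$ samples in one shot over a decision tree with deterministic transitions. Among level-by-level policies, they found that it is usually best to consider two actions per node, which yields a value of order $\log C$. We determine how far this can be improved, over all allocations, when each action fails with probability $\varepsilon\in(0,\frac12]$ and then leads uniformly to one of $r$ other states. Rewards are independent draws from a fixed bounded law with zero mean and variance $\sigma^2$. For fixed $\varepsilon$ and $r$, no allocation exceeds order $\log C$. When $H=\varepsilon\log(r/\varepsilon)\to0$ and $\varepsilon C\to\infty$, we find the optimal value up to a factor $1+o(1)$. It is governed by a delay differential equation, and becomes $\sigma\log C/\sqrt{2H}$ once $\log C\gg\log(r/\varepsilon)$. In this last regime the whole breadth-depth tradeoff is a semicircle, and every asymptotically optimal policy has effective branching factor $e^{(2+o(1))H}$.

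## Introduction

A traveler preparing a long train journey can spend an evening comparing itineraries. Any connection may be missed, however, and then the chosen itinerary says nothing about what to do next. The traveler can prepare alternatives, but there is one for every connection, and each has connections of its own. How much of the evening should go to comparing options, how much to contingencies, and how far ahead is it worth looking?

The tradeoff between breadth and depth under finite sampling capacity has been analyzed for single choices [2, 3] and, by Moreno-Bote and Mastrogiuseppe, for decision trees [1]. They optimized over policies that fix a number of branches per node and a sampling probability per level. Two branches were best in most conditions, a policy that they called *deep imagination*. Their analysis gives no bound on allocations outside this family, and it assumes that every action has its intended effect.

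Planning with random transitions has mostly been studied through adaptive algorithms, such as sparse sampling [4] and optimistic planning [5–7]. Those results bound the number of simulator calls needed to estimate a value or find a good action in a discounted problem. Fault-tolerant planning prepares for a prescribed number of failures [8]. To our knowledge, neither line of work gives the value of the best allocation in a tree with random rewards, or the best division of capacity between options and contingencies.

In this paper we add action failures to the model of [1] and optimize over all allocations. We first show that with any fixed failure probability, the capacity needed to reach a given value is at least exponential in that value. We then obtain matching upper and lower bounds, including the constant, when transitions have small entropy and capacity is large compared with the time between failures. The upper bound comes from a potential function adapted to the diffusion and maximization steps of backward induction. The lower bound comes from an explicit allocation made of long rollouts.

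## Results

### A model for search in decision trees with unreliable actions

We consider a rooted tree of infinite depth in which each node has finitely or countably many children. Each action at a node has a *target* child and a set of $r\ge1$ other children. The action leads to its target with probability $1-\varepsilon$. Otherwise it *slips* to a uniformly chosen member of that set. Slips are independent of each other and of the rewards. We assume that $0<\varepsilon\le\frac12$ and that every node has at least two actions with different targets.

Two examples are useful. With a *trembling hand* in a $b$-ary tree, every child is a target and $r=b-1$. With *mishap states*, the children reached by slips are not the target of any action.

Learning is as in [1]. An *allocation* is any set of at most $C$ non-root nodes, chosen before any outcome is seen. Sampled nodes receive independent expected rewards $R(s)$ from a fixed law with
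$$\mathbb E R=0,\qquad \mathbb E R^2=\sigma^2>0,\qquad |R|\le A .$$
Unsampled nodes have $R(s)=0$. The rewards of [1], equal to $1$ with probability $p$ and $-p/(1-p)$ otherwise, have $\sigma^2=p/(1-p)$.

A *plan* selects one action at each node as a function of all the sample outcomes. A *policy* is an allocation together with a plan, and its value $V$ is the expected total reward. We write $V^*(C)$ for the supremum over policies. Let $\tau$ be the level of the last sampled node that the agent visits, with $\tau=0$ if there is none. The *depth* of the policy is $d=\mathbb E\tau$.

Logarithms are natural unless indicated. We use
$$L=\log\frac r\varepsilon,\qquad H=\varepsilon L,\qquad \Lambda(\lambda)=\log\mathbb E e^{\lambda R}.$$
The limit $H\to0$ forces $\varepsilon\to0$ and $L\to\infty$. In this limit $H$ is asymptotic to the entropy of one transition.

### Any amount of noise makes value at most logarithmic in capacity

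**Theorem 1.** *For every policy, every $\lambda\ge0$ and every $t\in(0,1]$,*
$$\lambda V+\big[(1-\tfrac t2)H-\Lambda(\lambda)\big]\,d\;\le\;\log(C+1)+\frac Lt. \tag{1}$$
*In particular, $V^*(C)\le A\,[\log(C+1)+L]/\sqrt H$.*

*Proof.* We use the first-moment argument for branching random walks [9], in the averaged form familiar from bounds on selection bias [10], with an extra weight for slips.

Let $S(s)$ be the sum of the rewards from the root to $s$, let $|s|$ be the level of $s$, and let $N_k$ count the slips in the first $k$ steps. Given the sample outcomes, a node that the plan reaches through $n$ slips is visited with probability at most $e^{-Ln}$. The total reward $S$ equals $S(s)$ at the last sampled node visited, or at the root if there is none. Summing over these at most $C+1$ possibilities and using $\Lambda\ge0$ gives
$$\mathbb E\,e^{\lambda S-\Lambda(\lambda)\tau+LN_\tau}\le\sum_s\mathbb E\,e^{\lambda S(s)-\Lambda(\lambda)|s|}\le C+1 .$$
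By Jensen's inequality, $\lambda V-\Lambda(\lambda)d+L\,\mathbb EN_\tau\le\log(C+1)$.

The time $\tau$ need not be a stopping time, so we control all times at once. Put $Y_k=(1-\frac t2)\varepsilon k-N_k$. Since $1-e^{-t}\ge t(1-\frac t2)$, the process $e^{tY_k}$ is a supermartingale. The maximal inequality gives $P(\sup_kY_k>y)\le e^{-ty}$, so $\mathbb E\sup_kY_k\le1/t$. Hence $\mathbb EN_\tau\ge(1-\frac t2)\varepsilon d-1/t$, which proves Eq. (1).

For the last claim take $t=1$ and $\lambda=\sqrt H/A$, and use Hoeffding's bound $\Lambda(\lambda)\le A^2\lambda^2/2$. ∎

Feedback during learning does not remove this barrier. If the $C$ nodes are chosen sequentially before the agent starts to move, the case $\lambda=0$ of the proof applies conditionally on the learning phase. It gives $V\le Ad\le2A[\log(C+1)+L]/H$.

### Value of the optimal allocation

Let $f$ be the continuous function defined by
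$$f(\alpha)=\sqrt{\max(\alpha,0)}\quad(\alpha\le1),\qquad 2f'(\alpha)\,\big[f(\alpha)-f(\alpha-1)\big]=1\quad(\alpha>0). \tag{2}$$
Sec. 1 of the Methods shows that $f$ is well defined, that $f(\alpha)>\sqrt\alpha$ for $\alpha>1$, and that $f(\alpha)/\alpha\to1/\sqrt2$.

**Theorem 2.** *Fix the reward law. As $H\to0$ and $\varepsilon C\to\infty$,*
$$V^*(C)=(1+o(1))\;\sigma\sqrt{\frac L\varepsilon}\;f\!\left(\frac{\log(\varepsilon C)}{L}\right). \tag{3}$$
*The error is uniform over trees, over $r$, and over the relative speed of the two limits. In particular, if $H\to0$ and $\log C/L\to\infty$, then*
$$V^*(C)=(1+o(1))\,\frac{\sigma\log C}{\sqrt{2H}}. \tag{4}$$

The proof is in Secs. 2–4 of the Methods. The upper bound also holds for random allocations of average size $C$, the constraint used in [1]. To leading order, infinitely many actions per node are worth no more than two, and the rewards matter only through their variance.

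The following heuristic explains Eq. (2), although the proof does not rely on it. Take $\sigma=1$ and write the value as $\Phi(z)$, where $z=\log(\varepsilon C)$ is the *log-budget*. Over $\delta/\varepsilon$ levels, choosing among $e^{\beta\delta}$ rollouts gains about $\delta\sqrt{2\beta/\varepsilon}$ and lowers $z$ by $\beta\delta$. A slip occurs with probability about $\delta$. It lowers $z$ by about $L$, because capacity must be shared among all the places where it could have led. Balancing gains and losses gives
$$\Phi(z)-\Phi(z-L)=\max_{\beta\ge0}\Big[\sqrt{2\beta/\varepsilon}-\beta\,\Phi'(z)\Big]=\frac1{2\varepsilon\,\Phi'(z)},$$
which is Eq. (2) after rescaling.

### The breadth-depth tradeoff is a semicircle at large capacity

We next ask how much value is available at each depth.

**Theorem 3.** *Fix the reward law, and consider a sequence of problems with $H\to0$ and $\log C/L\to\infty$. If a sequence of policies has $Hd/\log C\to x\in[0,\infty]$, then $x\le1$ and*
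$$\limsup\frac V{V^*(C)}\le2\sqrt{x(1-x)} . \tag{5}$$
*For every $x\in(0,1)$ there are policies with $Hd/\log C\to x$ and $V/V^*(C)\to2\sqrt{x(1-x)}$.*

The proof is in Sec. 5 of the Methods. The number $x$ is the share of $\log C$ spent on covering chance, and $1-x$ is the share left for choice. The right side of Eq. (5) equals one only at $x=\frac12$. Therefore, in this regime, every sequence of policies with $V/V^*\to1$ satisfies
$$d=(1+o(1))\frac{\log C}{2H},\qquad C^{1/d}=e^{(2+o(1))H}.$$
For a deep, fully sampled $b$-ary tree, $C^{1/d}$ is close to $b$, so we call it the effective branching factor. Its optimal value is set by the entropy of the transitions and lies just above one.

### Sampling two branches per node can be improved by a factor of order $H^{-1/2}$, and no more

Take the rewards of [1] with fixed $p$, and the binary tree with a trembling hand. The two-branch allocations of [1] sample each node of level $l$ independently with some probability $q_l$, where $\sum_lq_l2^l=C\ge1$.

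All of them have value at most $2\log_2C+3$. To see this, put $l_0=\lceil2\log_2C\rceil$. Let $Z$ count the ancestor-descendant pairs of sampled nodes that are both deeper than level $l_0$. Since $q_l\le C2^{-l}$, we have $\mathbb EZ\le C\sum_{l>l_0}C2^{-l}\le1$. No path contains more than $l_0+1+Z$ sampled nodes, and each pays at most one.

Conversely, sample the first $\lfloor\log_2(C+2)\rfloor-1$ levels completely and always aim at the child with the larger reward. The larger of two rewards has mean $p$ and the smaller has mean $-p$, so this earns $(1-2\varepsilon)p$ per level.

By Theorem 1, deep imagination thus has the optimal order of growth in $C$ for every fixed $\varepsilon\in(0,\frac12)$. In the regime of Eq. (4), the optimum exceeds the best of these allocations by a factor $\Theta(H^{-1/2})$.

### Planning for slips pays only above a capacity threshold

Consider a tree with mishap states. We say that an allocation *ignores slips* if every sampled node is reached from the root through targets alone.

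**Corollary.** *Fix the reward law and $\alpha>0$, and let $H\to0$ with $\log(\varepsilon C)=\alpha L$. In a tree with mishap states, the best value among allocations that ignore slips is a fraction $\sqrt\alpha/f(\alpha)+o(1)$ of $V^*(C)$.*

*Proof.* Under such an allocation a slip ends all reward, so the value does not depend on $r$. Put $z=\alpha L$. Keep the same targets and replace $r$ by $r'=\lceil\varepsilon e^z\rceil$. Then $L'=\log(r'/\varepsilon)\ge z$ and $\varepsilon L'\to0$. By Theorem 2 the optimum in the new tree is $(1+o(1))\sigma\sqrt{z/\varepsilon}$.

The allocation of Sec. 4 of the Methods attains this value. It ignores slips, because the log-budget left after a slip is negative. Dividing by Eq. (3) gives the claim. ∎

The limiting fraction is one exactly when $\alpha\le1$, that is, when $C\le r/\varepsilon^2$. It is about $0.82$ at $\alpha=2$ and tends to zero as $\alpha$ grows.

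## Discussion

We have found how much an agent can gain from one-shot planning when its actions occasionally fail. The logarithmic growth achieved by deep imagination [1] cannot be improved in order. Its coefficient can be improved greatly when failures are rare, and Eq. (4) gives the limit. At large capacity the optimal agent imagines long stretches without alternatives, and divides the logarithm of its capacity equally between what it can choose and what may happen to it.

The first piece of $f$ has a familiar form. For $\alpha\le1$, Eq. (3) is the expected maximum of $\varepsilon C$ independent Gaussian variables of variance $\sigma^2/(2\varepsilon)$, as in the random energy model [11]. Here slips act as a discount, and the problem is related to branching random walks with decreasing variance [12]. The delay term appears because, at higher capacity, a slip leads to a smaller copy of the same planning problem.

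The assumption $\varepsilon>0$ is essential. With perfectly reliable actions, an agent can sample a single path and leave it where the accumulated reward peaks, which already earns order $\sqrt C$. Theorem 2 does not cover bounded $\varepsilon C$, or reward laws that change with capacity, such as $p\to0$. It also provides no rate of convergence. The exact coefficient of $\log C$ at a fixed noise level remains open.

The results suggest an experimental test. In the regime of Theorem 3, the optimal planning depth is inversely proportional to the entropy of the transitions and, to leading order, independent of the richness of the environment. These two quantities can be varied separately in planning tasks.

## Methods

### 1. The function $f$

Put $D(\alpha)=f(\alpha)-f(\alpha-1)$, so that $f'=1/(2D)$ and $D(\alpha)=\sqrt\alpha$ on $[0,1]$.

**Lemma 1.** *Eq. (2) has a unique solution. The function $D$ is uniformly continuous, lies in $[\frac12,1]$ for $\alpha\ge1$, and tends to $1/\sqrt2$.*

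*Proof.* We solve an ordinary differential equation on each successive unit interval. On $[1,2]$, the substitution $\xi=\sqrt{\alpha-1}$ gives
$$\frac{dD}{d\xi}=\frac\xi D-1,\qquad D=1\text{ at }\xi=0 .$$
Thus $D\ge1-\xi\ge\frac12$ for $\xi\le\frac12$. For $\xi\ge\frac12$ the derivative is positive wherever $0<D<\frac12$. It is negative wherever $D>1$. So the solution exists uniquely on this interval and stays in $[\frac12,1]$.

For $\alpha\ge2$,
$$D'(\alpha)=\frac1{2D(\alpha)}-\frac1{2D(\alpha-1)} .$$
The same sign argument keeps $D$ in $[\frac12,1]$ on each further interval. Hence $|D'|\le\frac12$ there, and $D$ is uniformly continuous.

Let $D_-$ and $D_+$ be the lower and upper limits of $D$ at infinity. The identity $D(\alpha)=\int_{\alpha-1}^\alpha du/(2D(u))$ gives $D_+\le1/(2D_-)$ and $D_-\ge1/(2D_+)$. Hence $2D_-D_+=1$.

Suppose that $\gamma=D_+-D_->0$, and take $\alpha_n\to\infty$ with $D(\alpha_n)\to D_+$. The bound on $D'$ gives $D\ge(D_-+D_+)/2-o(1)$ on $[\alpha_n-\gamma,\alpha_n]$. The identity then yields
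$$D_+\le\frac{\gamma}{D_-+D_+}+\frac{1-\gamma}{2D_-}<\frac1{2D_-},$$
a contradiction. ∎

It follows that $f'\ge\frac12$ on $(0,\infty)$ and $f(\alpha)/\alpha\to1/\sqrt2$. Since $(f^2)'=f/D>1$ for $\alpha>1$, we also have $f(\alpha)>\sqrt\alpha$ there. On $[1,2]$, differentiation verifies that $(D-\xi/\varphi)^{1/\varphi}(D+\varphi\xi)^{\varphi}=1$, where $\varphi$ is the golden ratio. This gives $f(2)\approx1.726$.

We will use the rescaled quantities
$$y_1=\sqrt{L/\varepsilon},\qquad\Phi(z)=y_1f(z/L),\qquad\Delta(z)=\Phi(z)-\Phi(z-L)=y_1D(z/L).$$
For $z>0$ they satisfy
$$\Phi'(z)=\frac1{2\varepsilon\Delta(z)},\qquad\min(z,L/4)\le\varepsilon\Delta(z)^2\le\min(z,L),\qquad\Delta(z')\le2\Delta(z)\ \text{ for }z'\le z. \tag{6}$$
Eq. (3) states that $V^*\sim\sigma\Phi(z)$ at $z=\log(\varepsilon C)$. Eq. (4) follows from it because $|z-\log C|\le L$.

### 2. Upper bound for all allocations

Fix $\eta\in(0,\frac12)$ and put $\theta=1-\eta$. Rescale the rewards to have variance $\theta^4$, and let $A$ denote their new bound. Throughout this section $H$ is small enough in terms of $\eta$ and the reward law. In particular, $\Lambda(\lambda)\le\theta^3\lambda^2/2$ for $0\le\lambda\le2\sqrt H$.

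Let $G(y)=\Phi^{-1}(y)$ for $y>0$ and $G(y)=0$ for $y\le0$. Put $h(y)=\Delta(G(y))$. Then $G'=2\varepsilon h$, and
$$h(y)=\max(y,0)\quad(y\le y_1),\qquad y_1/2\le h(y)\le y_1\quad(y\ge y_1).$$

We need two further properties. First, $y-h(y)$ equals $\Phi(G(y)-L)$ for $y\ge0$ and equals $y$ for $y<0$, so it is nondecreasing. Hence $G(y)-\varepsilon y^2$ is concave, and for all real $y$ and $v$,
$$G(y+v)\le G(y)+2\varepsilon h(y)\,v+\varepsilon v^2. \tag{7}$$
Second,
$$h(y+v)\ge\theta h(y)\qquad\text{for }y\ge\varepsilon^{-1/2},\ |v|\le A. \tag{8}$$
For $y\le y_1/2$ this holds because $h(y+v)=y+v$. For $y\ge y_1/2$ it holds because $h(y)=y_1D(f^{-1}(y/y_1))\ge y_1/2$, the function $D\circ f^{-1}$ is uniformly continuous, and $A/y_1\to0$.

Define the potentials
$$\Psi(y)=e^{G(y)}-1,\qquad\psi(y)=\Psi\big(y-\theta\varepsilon h(y)\big).$$
The function $\Psi$ is nondecreasing, $0\le\psi\le\Psi$, and both vanish for $y\le0$. The next two lemmas treat the two steps of backward induction, which we name as in [1].

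**Lemma 2 (diffusion step).** *There is a constant $B$, depending only on $\eta$ and the reward law, such that $\mathbb E\,\psi(y+R)\le\Psi(y)+B\varepsilon$ for all real $y$.*

*Proof.* Put $\lambda=2\varepsilon h(y)\le2\sqrt H$. Apply Eq. (7) with $v=R-\theta\varepsilon h(y+R)$, which satisfies $|v|\le A+1$. This gives
$$1+\mathbb E\,\psi(y+R)\le e^{G(y)}\;\mathbb E\exp\!\big(\lambda R-\theta\lambda\varepsilon h(y+R)+\varepsilon(A+1)^2\big). \tag{9}$$
Let $M=(A+1)^2/(2\eta\theta^2)\ge1$. We may assume $L\ge4M$.

Suppose $y\ge\sqrt{M/\varepsilon}$. Then $\lambda^2\ge4\varepsilon M$, and Eq. (8) gives $\theta\lambda\varepsilon h(y+R)\ge\theta^2\lambda^2/2$. The expectation on the right of Eq. (9) is therefore at most
$$\exp\big(-\eta\theta^2\lambda^2/2+\varepsilon(A+1)^2\big)\le1 .$$

Otherwise $G(y)\le M$ and $\lambda^2\le4\varepsilon M$. That expectation is then at most $\exp(2\varepsilon M+\varepsilon(A+1)^2)$, so the right side of Eq. (9) is at most $e^{G(y)}+B\varepsilon$ for a suitable $B$. ∎

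**Lemma 3 (maximization step).** *If $u_1,\dots,u_r\le y$ have average $\bar u$, then*
$$\Psi\big((1-\varepsilon)y+\varepsilon\bar u\big)\le\psi(y)+\sum_{i=1}^r\psi(u_i).$$

*Proof.* If $y\le0$ the left side vanishes. Assume $y>0$, and write $h=h(y)$, $w=\varepsilon h^2$ and $U=y-h\ge0$. If $y-\bar u\ge\theta h$, the left side is at most $\psi(y)$. So assume also $y-\bar u<\theta h$.

Since $h(y')\le2h$ for $y'\le y$, the left side exceeds $\psi(y)$ by at most
$$\Psi(y)-\Psi(y-\varepsilon h)\le\varepsilon h\cdot4\varepsilon h\,e^{G(y)}=4\varepsilon w\,e^{G(y)}. \tag{10}$$
We show that the terms $\psi(u_i)$ cover this excess.

By Markov's inequality, the fraction of indices with $y-u_i\ge(1-\frac\eta2)h$ is at most $\theta/(1-\frac\eta2)\le1-\frac\eta2$. So at least $\eta r/2$ indices have $u_i>U+\eta h/2$. For these indices, taking $\varepsilon\le\eta/8$,
$$\psi(u_i)\ge\Psi(u_i-2\varepsilon h)\ge\Psi(U+\eta h/4).$$
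For $0\le v\le y_1/2$ we have $G'(U+v)\ge2\varepsilon v$. Integrating gives $G(U+\eta h/4)\ge G(U)+\kappa w$, where $\kappa=\eta^2/16$. Therefore
$$\sum_i\psi(u_i)\ge\frac{\eta r}2\,e^{G(U)}\big(e^{\kappa w}-1\big). \tag{11}$$

Now $U=\Phi(G(y)-L)$, so $G(y)-G(U)=\min(G(y),L)$. Also $r=\varepsilon e^L$. By Eqs. (10) and (11), it suffices to check that
$$8w\,e^{\min(G(y),L)-L}\le\eta\,(e^{\kappa w}-1).$$
If $G(y)\le L/4$, the left side is at most $8we^{-3L/4}\le\eta\kappa w$ for large $L$. If $G(y)>L/4$, then $w\ge L/4$ by Eq. (6), and $8w\le\eta(e^{\kappa w}-1)$ for large $L$. ∎

*Proof of the upper bound in Theorem 2.* Fix an allocation. Let $J(s)$ be the optimal expected reward collected strictly below $s$, given the sample outcomes, and put $Q(s)=R(s)+J(s)$. Then $J(s)$ is the maximum over actions of $(1-\varepsilon)Q(\text{target})$ plus $\varepsilon$ times the average of $Q$ over the $r$ slip destinations. The maximum is attained, since only finitely many children have $Q\ne0$.

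Among the $r+1$ outcomes of a maximizing action, let $y$ be the largest value of $Q$ and let $u_1,\dots,u_r$ be the others. Because $1-\varepsilon\ge\varepsilon/r$, we have $J(s)\le(1-\varepsilon)y+\varepsilon\bar u$. Lemma 3 gives
$$\Psi(J(s))\le\sum_{c\text{ child of }s}\psi(Q(c)).$$
If $c$ is unsampled, $\psi(Q(c))\le\Psi(J(c))$. If $c$ is sampled, $R(c)$ is independent of $J(c)$, and Lemma 2 gives $\mathbb E\psi(Q(c))\le\mathbb E\Psi(J(c))+B\varepsilon$. Nodes with no samples below them have $\Psi(J)=0$. Induction toward the root yields, for $J=J(\text{root})$,
$$\mathbb E\,e^{G(J)}\le1+B\varepsilon C. \tag{12}$$
This bound is affine in the number of samples, so it also holds for random allocations of average size $C$.

Let $z=\log(\varepsilon C)>0$. By Eq. (6), $\Phi'(\zeta)\le2\Phi'(\zeta')$ whenever $0<\zeta'\le\zeta$. Averaging over $\zeta'\in(0,z)$ gives $\Phi'(\zeta)\le2\Phi(z)/z$ for $\zeta\ge z$. Hence
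$$J\le\Phi(G(J))\le\Phi(z)\Big[1+\frac2z\max(G(J)-z,0)\Big]\le\Phi(z)\Big[1+\frac2z\,e^{G(J)-z}\Big].$$
Taking expectations, using Eq. (12) and undoing the rescaling, we obtain
$$V^*(C)\le\frac{\sigma}{\theta^{2}}\,\Phi(z)\Big[1+\frac{2(1+B)}z\Big].$$
Since $z\to\infty$ and $\eta$ is arbitrary, the upper bound follows. ∎

### 3. Blocks of rollouts

From here on we rescale the rewards so that $\sigma=1$.

A *block* at a node $s$ has two positive integer parameters $j$ and $m$. Starting from $s$, follow two actions with different targets at every node for $j$ levels. This *fan* is left unsampled and ends in $K=2^j$ nodes. Extend each of them by a chain of $m$ successive targets, called a *rollout*, and sample these $Km$ nodes.

The block has two kinds of exits. The *tips* are the last nodes of the rollouts. The *side exits* are the nodes outside the block to which one of its actions can slip. The block uses at most $K(m+2)$ actions, so there are at most $rK(m+2)$ side exits. The sets of strict descendants of the exits are disjoint from each other and from the block.

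Suppose that $s$ has budget $C=e^z/\varepsilon$ and that
$$Km\le C/3,\qquad m+2\le1/\varepsilon. \tag{13}$$
Then there are at most $Ke^L$ side exits. Give each tip the budget $C/(3K)$ and each side exit the budget $e^{-L}C/(3K)$, to be spent on their strict descendants. The total, including the block, is at most $C$. The log-budgets are
$$z_1=z-\log(3K)\ \text{ at a tip},\qquad z_1-L\ \text{ at a side exit}.$$

Within the block, the agent aims for the rollout with the largest total reward, breaking ties by a fixed order. A slip can land inside the block only in the fan. If that happens, the agent follows arbitrary fixed actions of the block until it reaches an exit. The exit reached depends only on the slips and on the rewards of the block, so it is independent of all rewards below the exits.

**Lemma 4.** *Put $\pi=(1-\varepsilon)^{j+m}$, and let $\mu$ be the expected largest total among the $K$ rollouts.*

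*(a) Given the sample outcomes, the probability of leaving by a side exit lies between $(1-\varepsilon)^j-\pi$ and $1-\pi$.*

*(b) The expected reward collected in the block is at least $\pi\mu-A\varepsilon jm$.*

*(c) If $K\to\infty$ and $(\log K)/m\to0$, then $\mu\ge(1-o(1))\sqrt{2m\log K}$.*

*Proof.* (a) With no slip the agent reaches a tip. If its first slip comes after the fan, it reaches a side exit.

(b) Permuting positions within the rollouts does not change which one is selected. So each reward of the selected rollout has mean $\mu/m\ge0$. Its $i$-th node is reached without a slip with probability $(1-\varepsilon)^{j+i}\ge\pi$, independently of the rewards. A slip in the fan has probability at most $\varepsilon j$, and in that case the reward is at least $-Am$.

(c) Let $W$ be the total of one rollout. The moderate deviation principle for bounded i.i.d. variables with zero mean and unit variance [13, Theorem 3.7.1] gives
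$$\log P(W\ge a\sqrt m)=-(1+o(1))\,a^2/2\qquad\text{when }a\to\infty,\ a=o(\sqrt m).$$
For fixed $\rho\in(0,1)$, a rollout therefore reaches $\rho\sqrt{2m\log K}$ with probability $K^{-\rho^2+o(1)}$. At least one of the $K$ rollouts does so with probability tending to one. The negative part of the maximum has mean at most $\mathbb E|W|\le\sqrt m$, which is negligible. Now let $\rho\to1$. ∎

### 4. An asymptotically optimal allocation

Fix $\theta\in(0,1)$. The allocation has two parameters, $\delta\in(0,\frac16]$ and $z_0>0$. At a node with log-budget $z\le z_0$, sample nothing. At a node with $z>z_0$, write $\Delta=\Delta(z)$ and $w=\varepsilon\Delta^2$, place a block with
$$m=\lfloor\delta/\varepsilon\rfloor,\qquad j=\lceil2\delta w/\log2\rceil,$$
and continue recursively at its exits. Since $w\le z$, we have $Km\le2e^{2\delta z}\delta/\varepsilon\le C/3$. So Eq. (13) holds for small $H$.

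We claim that, for suitable $\delta$ and $z_0$ and all small $H$, the value $V(z)$ of this policy, started at any node, satisfies
$$V(z)\ge\theta\,\Phi(z)-\Phi(z_0)\qquad\text{for every real }z. \tag{14}$$
For $z\le z_0$ this holds because $V(z)=0$. Each block lowers $z$ by at least $\log3$, so we can use induction.

In the inductive step, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $z>z_0$, by choosing first $\delta$ small, then $z_0$ large, and then $H$ small.

*Gain in the block.* By Eq. (6), $\delta w\ge\delta\min(z_0,L/4)$ is large and $\varepsilon w\le H$. Consequently:

- both $\log K$ and $\log(3K)$ equal $(2+o(1))\delta w$;
- $(\log K)/m=O(H)$ and $\varepsilon j=O(\delta H)$;
- $1-\pi\le\varepsilon(j+m)\le(1+o(1))\delta$.

Lemma 4(c) gives $\mu\ge(2-o(1))\delta\sqrt{w/\varepsilon}=(2-o(1))\delta\Delta$. The error term $A\varepsilon jm=O(\delta^2w)$ is $o(1)\,\delta\Delta$, because $w/\Delta\le\sqrt H$. By Lemma 4(b), the block earns at least $(2-o(1))\delta\Delta$.

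*Loss of budget.* We have $z-z_1\le3\delta\min(z,L)$. It follows that $\Delta(\zeta)=(1+o(1))\Delta$ for all $\zeta\in[z_1,z]$. For $z\le L$ this comes from $\Delta(\zeta)=\sqrt{\zeta/\varepsilon}$. For $z>L$ it comes from the uniform continuity of $D$ and the bound $D(z/L)\ge\frac12$. Eq. (6) then gives
$$\Phi(z)-\Phi(z_1)=(1+o(1))\frac{2\delta w}{2\varepsilon\Delta}=(1+o(1))\,\delta\Delta .$$

*Induction.* Apply Eq. (14) at the exits. A side exit is reached with probability at most $1-\pi$, and $\Phi(z_1-L)=\Phi(z_1)-\Delta(z_1)$. Hence
$$
\begin{aligned}
V(z)+\Phi(z_0)&\ge(2-o(1))\,\delta\Delta+\theta\big[\Phi(z_1)-(1-\pi)\Delta(z_1)\big]\\
&\ge\theta\,\Phi(z)+(2-2\theta-o(1))\,\delta\Delta .
\end{aligned}
$$
Choose the parameters so that the last $o(1)$ is below $2-2\theta$. This proves Eq. (14).

Finally, $f(\alpha)\ge\sqrt\alpha$ and $z_0\le L$ give $\Phi(z_0)/\Phi(z)\le\sqrt{z_0/z}$, which tends to zero as $z\to\infty$. Since $\theta<1$ is arbitrary, the proof of Theorem 2 is complete. ∎

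### 5. The tradeoff curve

We prove Theorem 3, still with $\sigma=1$.

*Upper bound.* Divide Eq. (1) by $\log C$, keeping $t$ fixed. The right side tends to one. Taking $\lambda=0$ and then $t\to0$ gives $x\le1$.

Next take $\lambda=\nu\sqrt{2H}$ with $\nu>0$ fixed, so that $\Lambda(\lambda)=(1+o(1))\nu^2H$. Using Eq. (4) and then letting $t\to0$, we find
$$\limsup\frac V{V^*}\le\frac{1-x}\nu+\nu x .$$
The infimum over $\nu$ is $2\sqrt{x(1-x)}$.

*Construction.* Fix $x\in(0,1)$ and put
$$\beta=\frac{1-x}x,\qquad\delta=L^{-1/2},\qquad m=\lfloor\delta/\varepsilon\rfloor,\qquad j=\lceil\beta\delta L/\log2\rceil .$$
Place this same block at the root and, recursively, at every exit whose log-budget is at least $L$. Sample nothing below the other exits. For small $H$, Eq. (13) holds. Moreover $\pi\to1$, $j/m=O(H)$, and $\log K\sim\log(3K)\sim\beta\delta L\to\infty$.

Let $n$ be the number of blocks that the agent enters. It is bounded in each problem. By Lemma 4(a), given the past, each block is left by a side exit with probability $(1+o(1))\delta$. So each block lowers the log-budget by
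$$(1+o(1))(\beta+1)\,\delta L=(1+o(1))\,\delta L/x$$
in conditional expectation. The total decrease over all blocks is $\log(\varepsilon C)-O(L)=(1+o(1))\log C$. Summing the conditional expectations gives
$$\mathbb En=(1+o(1))\frac{x\log C}{\delta L}.$$

Each block advances the agent by at most $j+m$ levels, and the agent visits on average at least $\pi m$ sampled nodes in it. Thus $\pi m\,\mathbb En\le d\le(j+m)\,\mathbb En$, which gives $Hd/\log C\to x$.

The rewards of a block are independent of the event that it is entered. By Lemma 4, each entered block earns on average at least $(1-o(1))\,\delta\sqrt{2\beta L/\varepsilon}$, since the error term $A\varepsilon jm$ is $O(1)$. Therefore
$$V\ge(1-o(1))\,\delta\sqrt{\frac{2\beta L}\varepsilon}\cdot\frac{x\log C}{\delta L}=(1-o(1))\;2\sqrt{x(1-x)}\;\frac{\log C}{\sqrt{2H}} .$$
Together with Eqs. (4) and (5), this proves the theorem. ∎
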